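# A SHORT PROOF OF BARZDIN'S THEOREM ON DECODING AUTOMATA WITH AN UNKNOWN NUMBER OF STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the input and output alphabets and a number $\varepsilon>0$. Barzdin's theorem says that one adaptive experiment, with no resets and no bound on the number of states, determines the future behavior of an automaton for at least a fraction $1-\varepsilon$ of the output labelings of every transition graph. On every automaton, the length of the experiment is polynomial in the number of states. We give a complete elementary proof.

Throughout, an **automaton** is a finite Mealy automaton with states $q_1,\ldots,q_k$, of which $q_1$ is initial. The input alphabet $X$ and the output alphabet $Y$ are fixed and have $a\ge2$ and $b\ge2$ letters; all constants may depend on $a$ and $b$. We write $pu$ for the state to which the input word $u$ takes the state $p$. The edges traversed form the **$u$-path** from $p$, and their output labels form the **response** of $p$ to $u$. States with the same response to every word are **equivalent**, written $p\equiv p'$.

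An **algorithm** $\Omega$ feeds letters to an unknown automaton, the **black box**, computing each letter from the outputs seen so far. It cannot reset the box and is told nothing about $k$. At the end it prints an automaton. It **decodes** the box if the initial state of the printed automaton is equivalent to the state in which the box is left. By $\Omega^*(k)$ we denote the largest number of letters fed to a box with $k$ states, whether decoded or not.

An **automaton graph** is a state diagram without output labels. All probabilities below refer to a fixed graph $G$ whose edges receive independent uniform labels from $Y$. An algorithm decodes **uniformly with frequency** $1-\varepsilon$ if, for every $G$, it decodes with probability at least $1-\varepsilon$.

**Theorem** (Barzdin' (1), Theorem 1). *To each $\varepsilon>0$ there corresponds an algorithm $\Omega$ that decodes uniformly with frequency $1-\varepsilon$ and satisfies $\Omega^*(k)\le C_\varepsilon k^C$ for all $k$. The exponent $C$ does not depend on $\varepsilon$.*

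The note (1) states three lemmas, proves the first, and outlines how to combine them. Its main tool is a count of the words that separate a family of automata of bounded total degree of distinguishability. We need neither this notion nor this count. We separate only automata of logarithmic size, for which the pigeonhole principle suffices, and one search both explores and decodes. The subject is also treated in the monograph (2), whose text I have not had available for comparison. I know of no complete published proof giving both the uniformity and the worst-case bound.

Most of the tools are known.\* What I believe to be new is the comparison, in Lemma 4, of the experiment with a walk that does not depend on the labels. The only result used without proof is Moore's theorem (3): two inequivalent automata with at most $s$ states each respond differently to some word of length $2s-1$.

> \* Increasing guesses for the number of states come from (1). Our Lemma 1 is a crude relative of Lemmas 1 and 2 there. Part a) of our Lemma 2 is a form of Lemma 3 there, proved by merging classes as in Hopcroft and Karp (4). Identifying states by their responses to short words goes back to (2); see also (5). Rivest and Schapire (6) replaced resets by homing words. Repeating a word until the walk cycles is used in (7, 8), and retracing recorded paths in (9). Step 1 of Lemma 4 is the usual count of consistent hypotheses (10).

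In a **partial** automaton some edges may be missing. A pair of partial automata **passes** a word if both can read it and their responses agree.

**Lemma 1.** *For every $s$ one can effectively find a word $w$ of length $2^{O(s)}$ such that, if a pair of partial automata with at most $s$ states each passes $w$, then it passes every extension of $w$.*

**Proof.** There are at most $N=(bs+1)^{2as}$ pairs to consider. Call a pair *open after* $u$ if it passes $u$ but fails some extension of $u$. Such a pair fails some $uv$ with $|v|=2s$. Indeed, if a missing edge can be reached after $u$, it can be tried within $s$ letters; otherwise Moore's theorem applies. Hence one of the $a^{2s}$ words $v$ closes at least a fraction $a^{-2s}$ of the open pairs, and a pair that is not open never becomes open. Starting from the empty word, append such words one after another. After $\lfloor a^{2s}\ln N\rfloor+1$ of them no pair is open. ∎

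The algorithm will work in stages, each with a guess $n\ge2$ for the number of states. Put

$$m=n^2,\qquad d=\lceil 7\log_2 n\rceil,\qquad h=w^{m+1},$$

where $w$ is the word of Lemma 1 for $s=2d$. Both $a^d$ and $|h|$ are bounded by polynomials in $n$.

The **signature** of a state is the table of its responses to the words of length $d$. A pair of states $p,p'$ is **regular** if the following two implications hold.

a) If $p,p'$ have the same signature, then $p\equiv p'$. Moreover, for every word $u$, either $pu=p'u$, or each of these two states is reachable from $\{p,p'\}$ by fewer than $d$ letters.

b) If $p,p'$ have the same response to $w$, then $pw\equiv p'w$. Moreover, either $pw=p'w$, or every state reachable from $\{pw,p'w\}$ lies on one of the $w$-paths from $p$ and $p'$.

**Lemma 2.** *A fixed pair of vertices of $G$ is irregular with probability at most $2\cdot2^{-d}$.*

**Proof.** We show that each implication fails with probability at most $b^{-d}$. The cases below depend only on the graph.

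a) Let $R_j$ be the least equivalence relation on the vertices that contains the pairs $(pu,p'u)$ with $|u|<j$. If the signatures agree, then vertices related by $R_d$ respond alike to each letter. If $R_0\subsetneq R_1\subsetneq\dots\subsetneq R_d$, then $R_d$ has at most $k-d$ classes, so this has probability at most $b^{-d}$.

Otherwise $R_j=R_{j+1}$ for some $j<d$. Each letter then maps the generating pairs of $R_j$ into $R_j$, and so preserves $R_j$. Since $(p,p')\in R_{j+1}=R_j$, all pairs $(pu,p'u)$ belong to $R_j\subseteq R_d$. Thus equal signatures imply $p\equiv p'$. The remaining assertion holds because every vertex in a class of size greater than one occurs in a generating pair.

b) We may assume $pw\ne p'w$. Then at each moment the two $w$-paths use different edges, and equal responses require these two edges to have equal labels. These requirements divide the edges of the paths into classes of size at least two. If there are at least $2d$ distinct edges, the requirements are met with probability at most $b^{-d}$.

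Otherwise each path, with its labels, is a partial automaton with at most $2d$ states. If the responses agree, Lemma 1 says that every extension of $w$ can be read along the edges of each path, with equal responses. This gives both assertions. ∎

The **name** of an $h$-path is the response to its last copy of $w$.

**Lemma 3.** *Let $S$ be a set of at most $m$ states in which all pairs are regular. Let two $h$-paths lie in $S$ and end at $z$ and $z'$. If $z=z'$, their names are equal. If their names are equal, then $z\equiv z'$; if in addition a state outside $S$ is reachable from $z'$, then $z=z'$.*

**Proof.** Let the paths start at $p$ and $p'$. Two of the states $p,pw,\ldots,pw^m$ coincide, so $pw^m$ lies on a cycle of the map $q\mapsto qw$. The same holds for $p'w^m$. A map is injective on the union of its cycles. Hence $z=z'$ implies $pw^m=p'w^m$, and the names are equal. The other assertions follow from b) applied to $pw^m,p'w^m$. ∎

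We now describe the **stage with guess $n$**. It uses no information from earlier stages.

To make the **probe** $u$ means to feed the word $uh$. The name of the probe is that of its final $h$-path. The stage builds a list of states $z_0,\ldots,z_t$, called **bases**. For each base it records only the probe that created it and the name of that probe. It begins by probing the empty word, which creates $z_0$.

To **ask** a word $u$, make the probe $u$ and note the response to $u$. Then do one of two things.

- If the name is that of a base $z_i$, **return** by repeating in order the probes that created $z_{i+1},\ldots,z_t$.
- If the name is new, take the present state as a new base $z_{t+1}$ and start the following search afresh.

The **search** goes through the words $u$ in order of length, and alphabetically within each length, beginning with the empty word. It skips $u$ if a prefix of $u$ has been rejected. Otherwise it asks $uv$ for all $v\in X^d$, in alphabetical order, and collects the responses to the suffixes $v$ into the **table** of $u$. If an accepted word has the same table, $u$ is **rejected**; otherwise $u$ is **accepted**.

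Once all one-letter extensions of accepted words have been examined, the stage prints an automaton. Its states are the accepted words, and the empty word is initial. The letter $x$ leads from $u$ to the accepted word with the same table as $ux$, and the output on this edge is read from the table of $u$.

There are two further stopping rules.

- After each letter, the stage checks whether some automaton with $n$ states is consistent with the inputs and outputs of this stage. If none is, it **aborts** at once.
- If a search accepts $m+1$ words, the stage prints an arbitrary automaton and stops.

These rules bound the length of the stage on every box. An automaton with $n$ states has at most $n$ responses to $w$, so there are at most $n$ bases and $n$ searches. A search examines only the empty word and one-letter extensions of accepted words. These are at most $am+1$ words, each of length at most $m$. Asking a word takes at most $n$ probes. The number of letters fed is therefore at most

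$$|h|+n^2(am+1)\,a^d\,(m+d+|h|)\le n^c$$

for a constant $c$.

Lemma 2 cannot usefully be summed over all pairs of vertices, since $k$ may be far larger than $n$. Nor can it be summed over the visited pairs, since these depend on the labels. The next lemma confines the stage to a small set fixed in advance.

**Lemma 4.** *Let $n$ exceed a suitable constant. For every graph $G$ and vertex $q$ there is a set $L=L(q,n)$ of at most $m$ vertices, independent of the labels, with the following property. With probability at least $1-2n^{-3}$, the stage started at $q$ either decodes the box or aborts at a vertex of $L$.*

**Proof.** Define the **ideal walk** from $q$ by changing the stage in three ways. It skips no words, it never stops, and instead of comparing names it checks whether a probe has ended at the very vertex $z_i$. This walk does not depend on the labels. Let $L$ consist of its first $m$ distinct vertices, or of all its vertices if there are fewer. By Lemma 2, the probability that $L$ contains an irregular pair is at most $m^2 2^{-d}\le n^{-3}$.

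**Step 1.** *The stage visits more than $m$ vertices with probability at most $n^{-3}$.*

Just before entering its $(m+1)$-st vertex, the stage has traversed at least $m-1$ distinct edges, and its record is consistent with some automaton $\mathfrak A$ with $n$ states. Fix $\mathfrak A$. The word that the stage would feed to $\mathfrak A$ traces a fixed path from $q$ in $G$. Consistency with $\mathfrak A$ forces the stage to follow this path and prescribes the labels of its first $m-1$ distinct edges. Summing over $\mathfrak A$ gives the bound $(bn)^{an}b^{1-m}$, which is at most $n^{-3}$ for large $n$.

From now on suppose that all pairs in $L$ are regular and that the stage visits at most $m$ vertices.

**Step 2.** *The stage stays in $L$.*

Suppose not. Let $q^*$ be its first vertex outside $L$, and let $S\subseteq L$ be the set of vertices visited earlier. Then $|S|<m$. We show that $q^*$ is also the first vertex outside $S$ on the ideal walk. This gives $q^*\in L$, a contradiction.

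Both walks begin with the same probe. We follow the questions of the ideal walk by induction, up to the moment when the stage reaches $q^*$. The claim is that a question asked by both is carried out identically by both, while a question skipped by the stage keeps the ideal walk in $S$ and brings it back to the current base $z$. Note that $q^*$ is reachable from every base created before that moment.

For a question asked by both, Lemma 3 shows that the probe has the name of $z_i$ exactly when it ends at $z_i$. So the two walks make the same return or create the same new base.

A skipped question has the form $u_1r$, where $u_1$ was rejected for having the table of an earlier word $u_2$. By induction these tables are the signatures of $zu_1$ and $zu_2$, and all states within $d$ letters of these two have been visited. The ideal walk has already asked $u_2r$ in the current search, and that probe stayed in $S$ and ended at a base.

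Now apply a) to $zu_1,zu_2$. Each vertex of the $rh$-path from $zu_1$ either equals the corresponding vertex of the $rh$-path from $zu_2$, or is within $d$ letters of $\{zu_1,zu_2\}$. Thus the probe $u_1r$ stays in $S$. Also $zu_1\equiv zu_2$, so the probes $u_1r$ and $u_2r$ have the same name. By Lemma 3 they end at the same base. The return from there to $z$ retraces paths already visited. This completes the induction.

**Step 3.** *If the stage prints an automaton, it decodes the box.*

By Step 2 and Lemma 3, a probe with the name of $z_i$ ends in a state equivalent to $z_i$. It follows by induction that every return ends in a state equivalent to the current base $z$, since the probe that created $z_{j+1}$ takes states equivalent to $z_j$ to states equivalent to $z_{j+1}$.

Hence the table of an examined word $u$ is the signature of $zu$, and $zu$ is equivalent to a state of $L$. There are therefore at most $m$ different tables, and the second stopping rule is not used. By a), words $u,u'$ with equal tables satisfy $zu\equiv zu'$. So the map $u\mapsto zu$ from the printed automaton to the box preserves outputs, and preserves transitions up to equivalence. The printed initial state is thus equivalent to $z$, and so to the state in which the box is left. ∎

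**Proof of the theorem.** Choose an integer $n_0\ge\max(2,4/\varepsilon)$ large enough for Lemma 4, and put $n_{i+1}=n_i^2$. The algorithm $\Omega$ runs the stages with guesses $n_0,n_1,\ldots$ until one of them prints an automaton.

On a box with $k$ states, a stage with $n\ge k$ cannot abort. So, whatever the labels, the last guess is at most $\max(n_0,k^2)$, and

$$\Omega^*(k)\le 2\max(n_0,k^2)^c\le 2n_0^c\,k^{2c}.$$

Now fix $G$. Put $Q_0=\{q_1\}$ and $Q_{i+1}=\bigcup_{q\in Q_i}L(q,n_i)$. These sets do not depend on the labels, and $|Q_i|\le n_i^2$ by induction. The probability that the conclusion of Lemma 4 fails for some guess $n_i$ and some $q\in Q_i$ is at most

$$\sum_{i\ge0}n_i^2\cdot2n_i^{-3}\le\frac4{n_0}\le\varepsilon .$$

Outside this event, stage $i$, if reached, starts in $Q_i$ and either decodes the box or aborts in $Q_{i+1}$. The last stage does not abort, so it decodes the box. ∎

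In conclusion, we note that $C_\varepsilon=2n_0^c$ can be taken polynomial in $1/\varepsilon$. As in (1), the bound concerns the length of the experiment and not the computation performed between letters.

## CITED LITERATURE

1. Ya. M. Barzdin', *Dokl. Akad. Nauk SSSR*, **190**, No. 5, 1048–1051 (1970).
2. B. A. Trakhtenbrot, Ya. M. Barzdin', *Finite Automata: Behavior and Synthesis*, Amsterdam, 1973.
3. E. F. Moore, in *Automata Studies*, Princeton, 1956, pp. 129–153.
4. J. E. Hopcroft, R. M. Karp, *A Linear Algorithm for Testing Equivalence of Finite Automata*, technical report, Cornell University, 1971.
5. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie, *Information and Computation*, **138**, 23–48 (1997).
6. R. L. Rivest, R. E. Schapire, *Proc. 21st ACM Symposium on Theory of Computing*, 1989, pp. 411–420.
7. T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, O. Maron, *Machine Learning*, **18**, 81–108 (1995).
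8. D. Ron, R. Rubinfeld, *Machine Learning*, **27**, 69–96 (1997).
9. M. A. Bender, A. Fernández, D. Ron, A. Sahai, S. Vadhan, *Information and Computation*, **176**, 1–21 (2002).
10. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, *Information Processing Letters*, **24**, 377–380 (1987).
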